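# Entropic GANs meet the Random Energy Model: Likelihood Bounds Can Be Tighter on Test Samples than on Training Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal coupling of an entropic GAN gives a variational lower bound on sample log-likelihoods. The coupling is fitted to training samples, but the bound is used on test samples. We ask whether its tightness on the former says anything about the latter. For the quadratic loss, strongly log-concave distributions in dimension $d$, and $m=e^{\Theta(d)}$ samples, we prove that the optimal discriminator has a deterministic equivalent, also when it is far from its population counterpart. Training and test samples are encoded with the same potential, but at different temperatures. For isotropic linear generators this yields both approximation gaps to leading order in $d$, and either can exceed the other by an arbitrary factor. With a perfect generator and small regularization $\lambda$, a small gap per dimension requires about $\lambda^{-d/2}$ samples on training data, whereas about $\lambda^{-d/4}$ suffice on test data.

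## 1. Introduction

Balaji et al. (2019) showed that a GAN with an entropy-regularized transport loss maximizes a variational lower bound on the likelihood, as a VAE does. The optimal coupling plays the part of the encoder. Evaluating the formula for this coupling at a new sample gives their *surrogate likelihood*. It falls short of the log-likelihood by an *approximation gap*, which they measured for linear generators in dimensions up to ten.

Their training objective controls this gap only at the training samples. **How is the gap at a test sample related to the gap that training sees?** One might expect the two to agree when data are plentiful, and the test gap to be the larger one otherwise. We show that the second expectation can fail by an arbitrary factor.

Here is an informal statement. Write $z$ for a generated sample, $\nu$ for its law, and $P_y$ for the encoder at $y$. There is a deterministic convex function $\Phi$ such that, up to normalization and an error $o(d)$ in relative entropy,

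$$
\underbrace{P_{y_i}\approx e^{(\langle z,y_i\rangle-\Phi(z))/\theta(y_i)}\,\nu}_{\text{training sample}},
\qquad
\underbrace{P_{y}\approx e^{(\langle z,y\rangle-\Phi(z))/\lambda}\,\nu}_{\text{test sample}} .
$$

A training sample must receive a fraction $1/m$ of the generated mass. Its encoder therefore lies within $\log m$ nats of $\nu$, and its temperature $\theta(y_i)\ge\lambda$ rises until this holds. A test sample has no such constraint and stays at temperature $\lambda$.

Take standard Gaussian data and a linear generator whose probability model equals the data distribution. Put $\delta=m^{-2/d}$. When $\lambda\ll\delta\ll1$, the gaps per dimension are approximately

$$
\underbrace{\delta/(2\lambda)}_{\text{training gap}}\qquad\text{and}\qquad\underbrace{\delta^2/(8\lambda)}_{\text{test gap}} .
$$

Our **contributions** are the following.

- We find deterministic equivalents for the discriminator, uniformly over the training set, and for both encoders. No symmetry or product structure is assumed (Theorem 1).
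- We compute both gaps for isotropic linear generators (Theorem 2).
- We show that the test gap can be far smaller or far larger than the training gap (Corollary 1), and that the first effect is stronger at the generator scale that training prefers (Corollary 2).

### 1.1 Related Work

Rigollet and Weed (2018) and Mena et al. (2020) relate entropic transport to maximum likelihood. Reshetova et al. (2024) solve the population problem for linear entropic GANs with Gaussian data.

Out-of-sample extensions of empirical couplings are studied by Pooladian and Niles-Weed (2021), Rigollet and Stromme (2025), and Kato and Wang (2026). Recent bounds for the potentials are due to Belomestny (2026) and González-Sanz et al. (2026). The latter obtain a squared $L^2$ error $O(\lambda^{-7d-4}/m)$ on convex domains. These results bound the distance to a population object. We identify what the empirical potentials and encoders approach when that distance is macroscopic.

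For the transport *cost*, the link between exponentially many random points and a mutual information constraint is known (Saldi et al., 2015; Bai et al., 2023; Liu, 2026). The cost does not determine the test encoder, which depends on the potential in regions of exponentially small mass.

The transform (2.3) below is the free energy formula of the random energy model (Derrida, 1981), which Biroli and Mézard (2024) apply to kernel density estimators. There the weights are given in advance. Here they solve $m$ coupled equations, and this is the main difficulty. Pointwise entropy constraints were proposed as a regularizer for discrete transport by Van Assel et al. (2023). In our setting they arise from sampling.

## 2. A Deterministic Equivalent for Entropic GANs

Let $y_1,\dots,y_m$ be independent samples from a law $\mu$ on $\mathbb R^d$. Let $\nu$ be the law of $G(X)$, and let $\ell(y,z)=|y-z|^2/2$. We allow unlimited generated samples, so the entropic GAN minimizes $\mathbb E\,\ell+\lambda\,\mathrm{KL}(\pi\|\nu\otimes\hat\mu_m)$ over couplings $\pi$ of $\nu$ and the empirical measure $\hat\mu_m$.

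The optimal coupling sends $z$ to $y_j$ with probability

$$
p_j(z)=e^{(\langle z,y_j\rangle-w_j-\varphi(z))/\lambda},\qquad \sum_jp_j=1,\qquad \int p_j\,d\nu=\frac1m. \tag{2.1}
$$

Up to signs and quadratic terms, $w$ and $\varphi$ are the two optimal discriminators. They are unique up to $(w+c,\varphi-c)$, and $\varphi$ is convex and $\max_j|y_j|$-Lipschitz.

The encoder of Balaji et al. and the posterior of their model $f_Y=\nu*\mathcal N(0,\lambda I)$ are

$$
P_y\propto e^{(\langle z,y\rangle-\varphi(z))/\lambda}\nu,\qquad F_y\propto e^{-\ell(y,z)/\lambda}\nu .
$$

The surrogate likelihood equals $\log f_Y(y)-\Delta(y)$, where $\Delta(y)=\mathrm{KL}(P_y\|F_y)$ is the approximation gap. It is the same whether computed in latent or output space.

**Assumption.** The laws $\mu,\nu$ are centered and $\alpha$-strongly log-concave on the spans of their supports. The numbers $\alpha,\lambda>0$ are fixed, $d\to\infty$, and $N/d$ stays in a compact subset of $(0,\infty)$, where $N=\log m$.

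Put $L=\sqrt{2N/\alpha}$. For a convex $L$-Lipschitz function $\Phi$, define

$$
Q_y^\theta\propto e^{(\langle z,y\rangle-\Phi(z))/\theta}\nu,\qquad
\theta(y)=\min\{\theta\ge\lambda:\mathrm{KL}(Q_y^\theta\|\nu)\le N\}, \tag{2.2}
$$

$$
T_\nu\Phi(y)=\max_{Q:\ \mathrm{KL}(Q\|\nu)\le N}\Big\{\mathbb E_Q[\langle z,y\rangle-\Phi(z)]+\lambda\big(N-\mathrm{KL}(Q\|\nu)\big)\Big\}. \tag{2.3}
$$

Define $T_\mu$ symmetrically. A **capped pair** consists of convex $L$-Lipschitz functions $\Phi,W$ with

$$
\Phi=T_\mu W,\qquad \sup|T_\nu\Phi-W|=O(\sqrt d). \tag{2.4}
$$

Without the constraint in (2.3) and the error term, these are the population Sinkhorn equations. A capped pair depends on the training set only through its size.

**Theorem 1.** *Capped pairs exist. Fix one for each $d$. Let $y^{\rm test}$ be independent of the training set, with $|y^{\rm test}|\le C_0\sqrt d$ with probability tending to one. There are a constant $C$ and a normalization of $w$ such that, for $\varepsilon_d=Cd^{3/4}\sqrt{\log d}$, the following hold with probability tending to one:*

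1. $\max_i|w_i-W(y_i)|\le\varepsilon_d$;
2. $\max_i\mathrm{KL}\big(P_{y_i}\|Q_{y_i}^{\theta(y_i)}\big)\le\varepsilon_d$;
3. $\mathrm{KL}\big(P_{y^{\rm test}}\|Q^\lambda_{y^{\rm test}}\big)\le\varepsilon_d$.

The proof is in Appendix A. The natural scale of all three quantities is $d$. The model need not be well specified, and the test sample need not come from $\mu$.

## 3. The Capped Dual Formulation

We use four standard properties of an $\alpha$-strongly log-concave law $P$ (Bakry et al., 2014; McCann, 1997).

- A $1$-Lipschitz function has variance at most $1/\alpha$.
- It exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$.
- Talagrand's inequality holds: $\mathcal W_2(Q,P)^2\le(2/\alpha)\mathrm{KL}(Q\|P)$.
- $\mathrm{KL}(\cdot\|P)$ is convex along $\mathcal W_2$-geodesics.

Tilting by the exponential of a concave function preserves strong log-concavity. Also, if $Q\propto e^fP$ with $f$ Lipschitz, then $\mathrm{KL}(Q\|P)\le\mathbb E_Qf-\mathbb E_Pf$, so Talagrand's inequality gives

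$$
\mathrm{KL}(Q\|P)\le2\,\mathrm{Lip}(f)^2/\alpha. \tag{3.1}
$$

In particular, $\theta(y)=O(1)$ when $|y|=O(\sqrt d)$.

**Lemma 1.** *Let $V=T_\nu\Phi$ and $K_y=Q_y^{\theta(y)}$. Then*

$$
\frac{dK_y}{d\nu}(z)=m\,e^{(\langle z,y\rangle-\Phi(z)-V(y))/\theta(y)}, \tag{3.2}
$$

*and every feasible $Q$ in (2.3) has objective at most $V(y)-\lambda\mathrm{KL}(Q\|K_y)$. The function $V$ is convex and $L$-Lipschitz, and*

$$
V(y+v)\le V(y)+\langle v,\mathbb E_{K_y}z\rangle+|v|^2/(2\alpha\lambda). \tag{3.3}
$$

**Proof.** Let $\theta=\theta(y)$, and let $V_0$ be the constant that normalizes (3.2) in place of $V(y)$. The objective at $Q$ equals

$$
V_0-\theta\,\mathrm{KL}(Q\|K_y)-(\theta-\lambda)\big(N-\mathrm{KL}(Q\|\nu)\big).
$$

The last term vanishes at $K_y$ by (2.2), which proves the first two claims. Next, $V$ is a maximum of affine functions with slopes $\mathbb E_Qz$, and $|\mathbb E_Qz|\le L$ by Talagrand's inequality. The same inequality gives $\mathrm{KL}(Q\|K_y)\ge\frac\alpha2|\mathbb E_Qz-\mathbb E_{K_y}z|^2$. Adding $\langle v,\mathbb E_Qz\rangle$ to the objective and maximizing proves (3.3). ∎

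The lemma also applies to $T_\mu W(z)$, whose maximizer we denote by $M_z$.

## 4. Tightness on Training and Test Samples

### 4.1 Linear Generators

Let the data and the latent variable be $\mathcal N(0,I_d)$. Let $G(x)=\sigma x$, with $\sigma$ in a compact subset of $(0,\infty)$. Put

$$
R=N/d,\qquad\delta=m^{-2/d},\qquad\rho=\sqrt{1-\delta},\qquad\tau=\lambda/\sigma,\qquad\kappa_0=1/(\sigma+\tau).
$$

The latent posterior is $\mathcal N(\kappa_0y,\tau\kappa_0I)$. When $|y|^2=d$, an encoder $\mathcal N(ay,vI)$ has gap per dimension

$$
g(a,v)=\frac12\Big[\frac{(a-\kappa_0)^2+v}{\tau\kappa_0}-1-\log\frac v{\tau\kappa_0}\Big].
$$

For $a\in\mathbb R$ and $b>0$, let $D(a,b)=\frac12(a^2+b^2-1)-\log b$. The radial form of (2.4) is

$$
\omega(t)=\max_{D(a,b)\le R}\Big\{ta-\omega\big(\sqrt{a^2+b^2}\big)+\tau\big(R-D(a,b)\big)\Big\},\qquad t\ge0. \tag{4.1}
$$

We consider $\tau\rho<\delta$, the regime in which the cap is active.

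**Theorem 2.** *Suppose $\tau\rho<\delta$. Equation (4.1) has a convex nondecreasing solution, which is differentiable on $(0,\infty)$ and unique on $[1,\infty)$. With $A(t)=\omega'(t)/t$, the system*

$$
1/\kappa=\tau+A(t),\qquad t^2=\kappa^2+\tau\kappa \tag{4.2}
$$

*has a unique positive solution, and $t>1$. For a fresh sample $y^{\rm test}\sim\mathcal N(0,I_d)$, in probability,*

$$
\Delta(y_1)/d=g_{\rm train}+o(1),\qquad \Delta(y^{\rm test})/d=g_{\rm test}+o(1),
$$

*where $g_{\rm train}=g(\rho,\delta)$ and $g_{\rm test}=g(\kappa,\tau\kappa)$.*

This theorem and its corollaries are proved in Appendix B.

### 4.2 A Perfect Generator

The model $f_Y$ equals the data distribution when $\sigma^2=1-\lambda$. Both gaps then come entirely from sampling.

**Corollary 1.** *Let $\sigma^2=1-\lambda$ and $0<\lambda<\delta<1$. Then*

$$
g_{\rm train}=\frac{\sigma(\sigma-\rho)}\lambda-\frac12\log\frac\delta\lambda .
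$$

*(a) As $\delta\to0$, uniformly in $\lambda<\delta$,*

$$
g_{\rm test}=(1+O(\delta))\frac{(\delta-\lambda)^2}{8\lambda}\le(1+O(\delta))\,\frac\delta2\,g_{\rm train}.
$$

*(b) For fixed $R<1/2$, as $\lambda\to0$,*

$$
g_{\rm test}\sim\frac{(1-\sqrt{2R})^2}{2\lambda^3},\qquad g_{\rm train}\sim\frac{1-\rho}\lambda .
$$

For example, $\delta=\lambda^{2/3}$ sends $g_{\rm train}$ to infinity and $g_{\rm test}$ to zero as $\lambda\to0$. For a fixed tolerance $\epsilon$ and small $\lambda$, the bound $g_{\rm train}\le\epsilon$ requires $m\ge(c_\epsilon/\lambda)^{d/2}$. In contrast, $g_{\rm test}\le\epsilon$ already holds at $m=(\epsilon\lambda)^{-d/4}$.

### 4.3 A Trained Generator

With finitely many samples, training prefers a smaller scale.

**Corollary 2.** *Let $\lambda<\delta<1$. The limiting training loss is minimized at $\sigma=\rho$. For this generator, $g_{\rm test}=O(\delta^4/\lambda)$ as $\delta\to0$, uniformly in $\lambda<\delta$. If also $\lambda/\delta\to0$, then $g_{\rm train}\sim\delta/(2\lambda)$.*

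## 5. Conclusion

The training objective of an entropic GAN can misrepresent the accuracy of its held-out likelihood bounds in either direction. The marginal constraint raises the temperature at training samples, while test samples are affected only through the potential. Our results concern optimal discriminators, the quadratic loss and strongly log-concave laws, and they determine gaps up to $o(d)$. Multimodal generators and the Euclidean loss remain open.

# Appendix

## A. Proof of Theorem 1

The proof is a maximum principle. If the residual $W(y_i)-w_i$ is nearly extreme, so are the residuals of many neighbors of $y_i$. The neighbor graph expands, so both extremes spread to large sets, and concentration forces them to be close.

Constants $c,C$ do not depend on $d$, which is large throughout. Enlarge $C_0$ so that $B_0=\{|y|\le C_0\sqrt d\}$ has $\mu(B_0^c)\le m^{-2}$. By (3.1), Talagrand's inequality and concentration, there is a centered ball $B\supset B_0$ of radius $C\sqrt d$ such that:

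- $\nu(B^c)\le m^{-2}$;
- every measure feasible for $T_\mu$ or $T_\nu$ gives $B$ mass at least $3/4$;
- $P_y(B^c)$ and $Q_y^\lambda(B^c)$ are at most $e^{-d}$ whenever $y,y_1,\dots,y_m\in B_0$.

### A.1 Mass Estimates and Existence

**Lemma 2.** *Let $\Phi$ be convex and $L$-Lipschitz, and put $h=\langle z,y\rangle-\Phi(z)-T_\nu\Phi(y)$. There is $b_0=O(\sqrt d)$ such that, for all $y\in B$,*

$$
m\int\min(1,e^{h/\lambda-b_0})\,d\nu\le e^{-\sqrt d},\qquad m\int_B\min(1,e^{h/\lambda+b_0})\,d\nu\ge e^{\sqrt d}.
$$

*The symmetric statement holds for $T_\mu$.*

**Proof.** For $\theta\ge\lambda$ and real $t$ we have $\min(1,e^{t/\lambda})\le e^{t/\theta}$. By (3.2), the first expression is at most $e^{-\lambda b_0/\theta(y)}$, and $\theta(y)\le C$.

For the second, replace $N$ by $N'=N-\beta$ in (2.2) and (2.3), where $\beta=O(\sqrt d)$ is chosen below. Denote the new value, maximizer and temperature by $V',Q,\theta'$. The mixture $(N'/N)K_y+(\beta/N)\nu$ is feasible. The means of $\langle z,y\rangle-\Phi(z)$ under $K_y$ and $\nu$ differ by at most $Cd$, so $V'\ge T_\nu\Phi(y)-C\beta$.

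Let $\iota=\log(dQ/d\nu)$ and $I=\mathbb E_Q\iota\le N'$. Since $\iota$ is $C\sqrt d$-Lipschitz, there is $E\subset B$ with $Q(E)\ge1/2$ on which $|\iota-I|\le C_1\sqrt d$. Here $C_1$ does not depend on $\beta$. Using $\theta'\le C$ and $\theta'(I-N')=\lambda(I-N')$, we get on $E$

$$
h\ge\theta'(\iota-N')-C\beta\ge\lambda(I-N')-C(\sqrt d+\beta).
$$

Also $\nu(E)\ge\frac12e^{-I-C_1\sqrt d}$. For $b_0\ge C(\sqrt d+\beta)/\lambda$, the second expression is therefore at least $\frac12e^{\beta-C_1\sqrt d}$. Take $\beta=(C_1+2)\sqrt d$. ∎

The convex $L$-Lipschitz functions vanishing at $0$ form a compact convex set under locally uniform convergence. Both transforms are continuous on it, because feasible measures have uniformly bounded second moments. The Schauder–Tychonoff theorem gives $W$ with $T_\nu T_\mu W=W+c_*$ for a constant $c_*$.

Put $\Phi=T_\mu W$ and $h=\langle z,y\rangle-\Phi(z)-W(y)$. Consider the nondecreasing function

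$$
b\mapsto m\iint_{B\times B}\min(1,e^{h/\lambda+b})\,d\nu\,d\mu .
$$

By the two forms of Lemma 2, it is below $1$ at $-b_0$ and $-b_0-c_*/\lambda$, and above $1$ at $b_0$ and $b_0-c_*/\lambda$. Hence $|c_*|\le2\lambda b_0$, which proves existence.

Now fix any capped pair and define $h$ in the same way. For $b=C\sqrt d$ with $C$ large, put

$$
k^\pm(z,y)=\mathbf 1_{B\times B}\min(1,e^{h/\lambda\pm b}).
$$

Integrate in either variable, with the other fixed in $B$. Lemma 2 and (2.4) give

$$
m\int k^-\le e^{-\sqrt d},\qquad m\int k^+\ge e^{\sqrt d}. \tag{A.1}
$$

We also have $k^+\le e^{2b}k^-$ and, by (3.2),

$$
mk^-\le dM_z/d\mu,\qquad mk^-\le dK_y/d\nu. \tag{A.2}
$$

### A.2 Hypercontractivity

Let $\mathcal Kf(y)=m\int k^-(z,y)f(z)\,\nu(dz)$.

**Lemma 3.** *There is a constant $\gamma\in(0,1/2)$ such that, with $1/p=1/2+\gamma$,*

$$
\|\mathcal Kf\|_{L^2(\mu)}\le Cd\,\|f\|_{L^p(\nu)}.
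$$

**Proof.** We use the duality between norm and entropy inequalities (Carlen and Cordero-Erausquin, 2009). Split $B$ into $O(d)$ sets on each of which $1/\theta(y)$ varies by at most $1/d$. Let $f,q\ge0$ be bounded, with $q$ supported in one such set. It suffices to prove $Z\le C\|f\|_p\|q\|_2$, where $Z=\int q\,\mathcal Kf\,d\mu>0$.

Let $\pi$ have density $mk^-f(z)q(y)/Z$ with respect to $\nu\otimes\mu$, and let $\nu',\mu'$ be its marginals. Put

$$
a=\mathrm{KL}(\nu'\|\nu),\quad a'=\mathrm{KL}(\mu'\|\mu),\quad
E=\mathrm{KL}(\pi\|\nu'(dz)M_z(dy)),\quad E'=\mathrm{KL}(\pi\|\mu'(dy)K_y(dz)).
$$

By (A.2), $H:=\mathbb E_\pi\log(fq/Z)$ satisfies $H\ge a+E$ and $H\ge a'+E'$.

Let $z\mapsto z+v(z)$ be the optimal transport map from $\nu'$ to $\nu$. Then $\mathbb E|v|^2\le2a/\alpha$. Let $\pi_\epsilon$ be the law of $(z+\epsilon v(z),y)$ under $\pi$. Passing to $\pi_\epsilon$ does not increase mutual information. By geodesic convexity, it lowers the relative entropy of the first marginal by at least $\epsilon a$. Write $\bar y(z)$ for the mean of $M_z$. By (3.2), and by (3.3) applied to $\Phi=T_\mu W$,

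$$
0\le\mathrm{KL}(\pi_\epsilon\|\mu'(dy)K_y(dz))\le E'-\epsilon a-\epsilon\,\mathbb E_\pi\frac{\langle v,y-\bar y\rangle}{\theta(y)}+C\epsilon^2a .
$$

Talagrand's inequality for $M_z$ gives $\mathbb E|\mathbb E_\pi[y|z]-\bar y(z)|^2\le2E/\alpha$. Moreover, $1/\theta(y)$ is constant up to $1/d$ and $|y-\bar y|\le C\sqrt d$. The expectation in the display is thus at most $C\sqrt{a(E+1)}$ in absolute value.

Taking $\epsilon$ to be a small constant yields $2\gamma a\le E+E'+1$ for some constant $\gamma\in(0,1/2)$. Hence $H\ge a/p+a'/2-1/2$. By the variational formula for entropy,

$$
\log Z=\mathbb E_{\nu'}\log f+\mathbb E_{\mu'}\log q-H\le\log\|f\|_p+\log\|q\|_2+\tfrac12.\qquad∎
$$

### A.3 Expansion of the Training Set

Write $k_j^\pm=k^\pm(\cdot,y_j)$, and define the overlap

$$
\Omega(y,y')=m\int k^-(z,y)k^-(z,y')\,\nu(dz).
$$

Since $\|k^-(\cdot,y')\|_p\le m^{-1/p}$, Lemma 3 gives

$$
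\int\Omega(y,y')^2\,\mu(dy)\le Cd^2m^{-1-2\gamma}. \tag{A.3}
$$

Call $j$ *close* to $i$ if $j=i$ or $\Omega(y_i,y_j)>m^{-\gamma/2}$. Put $\bar\Omega=\Omega\,\mathbf 1\{\Omega\le m^{-\gamma/2}\}$ and $\bar\Omega_{ij}=\bar\Omega(y_i,y_j)$.

**Lemma 4.** *With probability tending to one, the following hold.*

- **(E1)** *All $y_i$ lie in $B_0$, and each $i$ has at most $d^2$ close indices.*
- **(E2)** *On $B$, $\sum_jk_j^-\le d^2$ and $\sum_jk_j^+\ge d^3$.*
- **(E3)** *For all $i$, $\sum_{j\ne i}\int k_i^+k_j^-\,d\nu\le\frac14\int k_i^+\,d\nu$.*
- **(E4)** *For every index set $S$, $\sum_{i\ne j\in S}\bar\Omega_{ij}\le e^{\sqrt d}|S|(|S|/m)^{\gamma/2}$.*

**Proof.** We use the Chernoff, Bernstein, symmetrization and contraction inequalities (Boucheron et al., 2013). A sum of independent $[0,1]$-valued variables with total mean $M$ exceeds $t\ge6M$ with probability at most $2^{-t}$. It falls below $M/2$ with probability at most $e^{-M/8}$.

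For (E1), condition on $y_i$. By (A.3), the expected number of other close indices is at most $Cd^2m^{-\gamma}$. Apply the Chernoff bound and a union bound.

For (E2), use (A.1) on a net of $B$ with mesh $c/\sqrt d$, which has $e^{O(d\log d)}$ points. Each $k_j^\pm$ changes by a factor of at most two over this distance.

For (E3), condition on $y_i\in B$. The variables $m\int k_i^+k_j^-\,d\nu$ lie in $[0,1]$. Their total mean is at most $e^{-\sqrt d}m\int k_i^+d\nu$, and $m\int k_i^+d\nu\ge e^{\sqrt d}$. The same two bounds apply.

For (E4), fix $1\le n\le m$ and put $s=n/m$. Let $I$ contain each index independently with probability $1/2$. With $U_T=\sum_{j\in T}\bar\Omega(\cdot,y_j)$,

$$
\sum_{i\ne j\in S}\bar\Omega_{ij}=4\,\mathbb E_I\sum_{i\in S\cap I}U_{S\setminus I}(y_i).
$$

For $|S|\le n$, the inner sum is at most

$$
ns^\gamma+\max_{T\subset I^c,\ |T|\le n}\ \sum_{i\in I}(U_T(y_i)-s^\gamma)_+ . \tag{A.4}
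$$

Condition on $I$ and the samples outside $I$. Suppose that $\sum_{j\notin I}k_j^-\le d^2$, as (E2) implies. Then $\|\sum_{j\in T}k_j^-\|_p\le d^2s^{1/p}$, so Lemma 3 gives

$$
\int(U_T-s^\gamma)_+\,d\mu\le s^{-\gamma}\|U_T\|_2^2\le Cd^6s^{1+\gamma}.
$$

Let $\xi_i$ be independent signs. By symmetrization and contraction, the conditional mean of (A.4) is at most

$$
Cd^6ns^\gamma+2n\,\mathbb E\max_{j\notin I}\Big|\sum_{i\in I}\xi_i\bar\Omega_{ij}\Big|.
$$

By Bernstein's inequality and (A.3), the last expectation is at most $Cd^2m^{-\gamma/2}\le Cd^2s^{\gamma/2}$. Thus

$$
\mathbb E\Big[\mathbf 1_{\rm(E2)}\max_{|S|\le n}\sum_{i\ne j\in S}\bar\Omega_{ij}\Big]\le Cd^6ns^{\gamma/2}.
$$

Apply Markov's inequality for $n=m$ and for the $O(d)$ powers of two below $m$. ∎

### A.4 The Maximum Principle

Work on the event of Lemma 4. Put $r_j=W(y_j)-w_j$, $\psi=\varphi-\Phi$ and $\eta=\lambda b$. Then $p_j=e^{(h(\cdot,y_j)+r_j-\psi)/\lambda}\le1$. For $z\in B$ and $t\ge-1$, it follows that

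$$
r_j\ge\psi(z)+\eta\ \Longrightarrow\ p_j(z)\ge k_j^+(z), \tag{A.5}
$$

$$
r_j\le\psi(z)+t\eta\ \Longrightarrow\ p_j(z)\le e^{(t+1)b}k_j^-(z). \tag{A.6}
$$

Let $r_-=\min_jr_j$ and $r_+=\max_jr_j$. Since $\sum_jp_j=1$, (A.5) and (E2) give

$$
\psi\ge r_--\eta\quad\text{on }B. \tag{A.7}
$$

For integers $l\ge0$, let $S_l$ be either the lower sets $\{j:r_j\le r_-+2l\eta\}$ or the upper sets $\{j:r_j\ge r_+-2l\eta\}$. We claim that in both cases

$$
\sum_{j\in S_{l+1}\setminus\{i\}}\bar\Omega_{ij}\ge\tfrac12e^{-(2l+4)b}\qquad\text{for all }i\in S_l. \tag{A.8}
$$

*Lower sets.* Let $E_i=\{z\in B:\psi(z)<r_i+\eta\}$. On $B\setminus E_i$ we have $p_i\le k_i^-$. By (A.1) and the bound on $\nu(B^c)$,

$$
\int_{E_i}p_i\,d\nu\ge\frac1{2m}. \tag{A.9}
$$

By (A.6) and (A.7), $p_i\le e^{(2l+2)b}k_i^-$ on $B$.

Fix $z\in E_i$. Indices outside $S_{l+1}$ satisfy (A.5), so they contribute at most $1$ to $\sum_jk_j^+(z)$. Indices close to $i$ contribute at most $d^2$. By (E2), the remaining indices contribute at least $1$, so their $k_j^-(z)$ sum to at least $e^{-2b}$. Multiplying by $mk_i^-$ and integrating over $E_i$ proves (A.8).

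*Upper sets.* Let $E_i=\{z\in B:\psi(z)>r_i-\eta\}$ and $M=\int k_i^+d\nu\ge e^{\sqrt d}/m$. Outside $E_i$ we have $k_i^+\le p_i$, so

$$
\sum_j\int_{E_i}k_i^+p_j\,d\nu=\int_{E_i}k_i^+\,d\nu\ge M-\frac1m. \tag{A.10}
$$

Indices close to $i$ contribute at most $d^2/m$. Indices outside $S_{l+1}$ have $p_j\le k_j^-$ on $E_i$, so they contribute at most $M/4$ by (E3). The remaining indices therefore contribute at least $1/m$. They satisfy $p_j\le e^{(2l+2)b}k_j^-$ on $E_i$, and $k_i^+\le e^{2b}k_i^-$. This proves (A.8).

Now sum (A.8) over $i\in S_l$ and apply (E4) to $S_{l+1}$. With $x_l=\log(m/|S_l|)$,

$$
(1+\gamma/2)\,x_{l+1}\le x_l+C(l+1)\sqrt d,\qquad x_0\le N.
$$

Hence $x_l\le C\sqrt d\log d$ for some $l=O(\log d)$, for both families.

Sum (A.9) over the lower set, using $\sum_ip_i=1$. Sum (A.10) over the upper set, using $\sum_ik_i^+\le e^{2b}d^2$. This shows that both sets

$$
\{\psi\le r_-+(2l+1)\eta\}\qquad\text{and}\qquad\{\psi\ge r_+-(2l+1)\eta\}
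$$

have $\nu$-measure at least $e^{-C\sqrt d\log d}$. Since $\psi$ is $C\sqrt d$-Lipschitz, concentration gives $r_+-r_-\le Cd^{3/4}\sqrt{\log d}$. Normalizing so that $r_-=0$ proves part 1.

### A.5 The Encoders

By (A.7) and (A.9) with $l=0$, $|\psi|\le\eta$ somewhere in $B$. Thus $|\psi(z)|\le C\sqrt d(\sqrt d+|z|)$. For $y\in B_0$, the integrals of $|\psi|$ over $B^c$ under $P_y$ and $Q_y^\lambda$ are therefore $o(1)$. In particular, $\mathbb E_{P_y}\psi\ge-\eta-o(1)$.

At a training sample, $P_{y_i}=mp_i\nu\le m\nu$ is feasible in (2.3). By (2.1), its objective is $w_i+\mathbb E_{P_{y_i}}\psi$. Lemma 1 gives

$$
\lambda\,\mathrm{KL}(P_{y_i}\|K_{y_i})\le T_\nu\Phi(y_i)-w_i-\mathbb E_{P_{y_i}}\psi\le r_++C\sqrt d .
$$

This proves part 2.

At $y=y^{\rm test}$,

$$
\lambda\,\mathrm{KL}(P_y\|Q_y^\lambda)+\lambda\,\mathrm{KL}(Q_y^\lambda\|P_y)=\mathbb E_{Q_y^\lambda}\psi-\mathbb E_{P_y}\psi .
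$$

If $z\in B$ and $\psi(z)\ge r_++\eta$, then $\sum_jk_j^-(z)\ge1$ by (A.6). The set of such $z$ has $Q_y^\lambda$-measure at most $\int\sum_jk_j^-\,dQ_y^\lambda$. Because $y$ is independent of the training set, this integral has mean at most $e^{-\sqrt d}$ by (A.1). By Markov's inequality, $\mathbb E_{Q_y^\lambda}\psi\le r_++\eta+o(1)$ with probability tending to one. This proves part 3. ∎

## B. Proofs for Linear Generators

In latent coordinates, the problem is that of Section 2 with $\mu=\nu=\mathcal N(0,I)$ and with $\tau$ in place of $\lambda$.

### B.1 The Radial Equation

The right side of (4.1) defines a continuous map on convex, nondecreasing, $\sqrt{2R}$-Lipschitz functions. The Schauder–Tychonoff theorem gives a fixed point up to an additive constant. Adding half that constant to $\omega$ gives a solution.

The objective in (4.1) is strictly concave, so its maximizer $(a,b)$ is unique and continuous in $t$. Hence $\omega'(t)=a$ for $t>0$. Write $s=s(t)=\sqrt{a^2+b^2}$. The optimality conditions give a multiplier $\theta\ge\tau$, equal to $\tau$ unless the constraint is active, with

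$$
t=a(A(s)+\theta),\qquad b^2=\theta A(t)=1-A(s)A(t). \tag{B.1}
$$

In particular, $A>0$ and $b<1$. The constraint reads $b^2\ge v(s)$, where $v(s)=\delta e^{s^2-1}$.

Put $J(s)=\frac12(s^2-1)-\log s$, so that $D(a,b)=J(s)-\log(b/s)$. Suppose that $J(t)\le J(s)$. Then $(t/s)(a,b)$ is feasible in the problem defining $\omega(s)$, and its objective is at least

$$
ta-\omega(t)+\tau(R-D(a,b))=\omega(s).
$$

It is therefore the maximizer, and $A(s)A(t)=a^2/s^2$. By (B.1), $b^2=b^2/s^2$, so $s=1$ and then $t=1$. Consequently $s(1)=1$, and $s(t)<t$ for $t>1$.

Since $s(1)=1$,

$$
\omega'(1)=\operatorname*{argmax}_{0\le a\le\rho}\big\{a+\tfrac\tau2\log(1-a^2)\big\}. \tag{B.2}
$$

Assume from now on that $\tau\rho<\delta$. Then $\omega'(1)=\rho$. For $t>1$, convexity gives $a\ge\rho$. If $s<1$, this would force $b^2/s^2<\delta$ and $D(a,b)>R$. Thus $1\le s(t)<t$, and the iterates of $s$ decrease to $1$.

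If $\omega_1,\omega_2$ are two solutions, then $(\omega_1-\omega_2)(t)\le(\omega_2-\omega_1)(s_1(t))$, and symmetrically. So the maximum of $|\omega_1-\omega_2|$ on any interval $[1,T]$ is attained at $1$. There both functions equal $\rho/2$, which proves uniqueness.

**Lemma 5.** *For $t\ge1$ the constraint in (4.1) is active, and*

$$
(1-v(t))/\rho\le A(t)\le\rho .
$$

**Proof.** Fix $\chi>1$ with $\chi\tau\rho<\delta$. By continuity, the bounds $(1-v(t))/(\chi\rho)\le A(t)\le\chi\rho$ hold near $t=1$. Suppose they hold at $s=s(t)$. By (B.1),

$$
A(t)\le\frac{1-v(s)}{A(s)}\le\chi\rho,\qquad\theta=\frac{b^2}{A(t)}\ge\frac\delta{\chi\rho}>\tau .
$$

The constraint is therefore active, and $A(t)=(1-v(s))/A(s)\ge(1-v(t))/(\chi\rho)$. Induction backward along the iterates of $s$ extends the bounds to all $t\ge1$. Let $\chi\downarrow1$. ∎

### B.2 Proof of Theorem 2

The system (4.2) says that $(a,b)=(\kappa,\sqrt{\tau\kappa})$ is a stationary point of the strictly concave function

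$$
a-\omega\big(\sqrt{a^2+b^2}\big)-\tau D(a,b). \tag{B.3}
$$

It thus has at most one solution. Eliminating $\kappa$ gives

$$
t^2-1=\frac{1-A(t)(\tau+A(t))}{(\tau+A(t))^2}. \tag{B.4}
$$

The right side is continuous, positive at $t=1$, and at most $\tau^{-2}$. Hence there is a root $t>1$.

Put $W(x)=d\,\omega(|x|/\sqrt d)$. Let $Q$ be $1$-strongly log-concave, with $|\mathbb E_Qx|^2=a^2d$ and $\operatorname{tr}\operatorname{Cov}Q=b^2d$, where $a\ge0$. Gaussians maximize entropy and $\operatorname{Var}_Q|x|\le1$, so

$$
\mathrm{KL}(Q\|\nu)\ge dD(a,b),\qquad \mathbb E_Q\langle x,y\rangle\le a\sqrt d\,|y|,\qquad \mathbb E_QW=d\,\omega\big(\sqrt{a^2+b^2}\big)+O(\sqrt d).
$$

Both inequalities are equalities for $Q=\mathcal N(a\sqrt d\,y/|y|,\,b^2I)$. The maximizer defining $T_\nu W$ is $1$-strongly log-concave, and so is this Gaussian when $b\le1$. Therefore $\sup|T_\nu W-W|=O(\sqrt d)$. The transforms are nonexpansive in the supremum norm, so $(T_\mu W,W)$ is a capped pair.

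Let $|y|^2=d+o(d)$. The Gaussian with $(a,b^2)=(\rho,\delta)$ is feasible in (2.3) and optimal up to $o(d)$. By Lemma 1, its relative entropy with respect to $K_y$ is $o(d)$. Apply the same comparison without the constraint, using (B.3). The Gaussian with $(a,b^2)=(\kappa,\tau\kappa)$ then has relative entropy $o(d)$ with respect to $Q_y^\tau$.

Finally, let $K$ be $K_y$ or $Q_y^\tau$, and suppose $\mathrm{KL}(Q\|K)=o(d)$. With $F_y$ the latent posterior,

$$
\mathrm{KL}(Q\|F_y)-\mathrm{KL}(K\|F_y)=\mathrm{KL}(Q\|K)+(\mathbb E_Q-\mathbb E_K)\log\frac{dK}{dF_y}=o(d).
$$

Indeed, the logarithm has gradient $O(\sqrt d+|x|)$, second moments are $O(d)$, and $\mathcal W_2(Q,K)=o(\sqrt d)$. Apply this once to the Gaussian and once to the encoder, using Theorem 1. ∎

### B.3 Proofs of the Corollaries

Both generators have $\sigma\ge\rho$, so $\tau\rho\le\lambda<\delta$. The claims about $g_{\rm train}$ follow by substitution. Put $u=\kappa/\kappa_0$. Then

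$$
g_{\rm test}=\frac12\Big[\frac{\kappa_0}\tau(u-1)^2+u-1-\log u\Big],\qquad u-1=\frac{\sigma-A(t)}{\tau+A(t)}. \tag{B.5}
$$

*Small $\delta$.* Put $\zeta=\delta-\tau\rho$. For both generators, $\zeta=(\delta-\lambda)(1+O(\delta))$. When $1\le t^2\le1+2\zeta$, Lemma 5 gives $A(t)=\rho+O(\delta\zeta)$, and the right side of (B.4) is $\zeta(1+O(\delta))$. The root therefore lies in this range, and

$$
u-1=(\sigma-\rho)(1+O(\delta))+O(\delta(\delta-\lambda)),\qquad \kappa_0/\tau=(1+O(\delta))/\lambda .
$$

For $\sigma=\rho$, (B.5) gives $g_{\rm test}=O(\delta^4/\lambda)$. For $\sigma^2=1-\lambda$, we have $\sigma-\rho=\frac12(\delta-\lambda)(1+O(\delta))$, which gives the equality in Corollary 1(a). Its inequality follows from

$$
g_{\rm train}\ge\frac12\Big(\frac\delta\lambda-1-\log\frac\delta\lambda\Big)\ge\frac{(\delta-\lambda)^2}{4\lambda\delta}.
$$

*Fixed $R<1/2$.* By (4.2), $\tau\kappa=1-\omega'(t)\kappa/t\in[1-\sqrt{2R},\,1]$. As $\lambda\to0$, it follows that $\kappa,t\to\infty$, $\kappa/t\to1$ and $A(t)\to0$. By (B.1) and Lemma 5, $v(s)\to1$, so $\omega'(t)^2=s^2-v(s)\to2R$. Thus $\tau\kappa\to1-\sqrt{2R}$. Since $\tau\sim\lambda$ and $\kappa_0\to1$, (B.5) proves Corollary 1(b).

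*The trained scale.* Formula (B.2) holds for every $\sigma$. The training argument of Section B.2 then applies with $(a,b^2)=(a,1-a^2)$, where $a=\omega'(1)$. The loss $\mathbb E_{P_{y_1}}\ell+\lambda\mathrm{KL}(P_{y_1}\|\nu)$ differs from $\lambda\Delta(y_1)$ by a term that does not involve the encoder. Up to $o(1)$, its value per dimension is therefore

$$
\min_{0\le a\le\rho}\Big\{\frac{1+\sigma^2}2-\sigma a-\frac\lambda2\log(1-a^2)\Big\}.
$$

Minimizing over $\sigma$ gives $\sigma=a$. The resulting expression increases with $1-a^2$ on $[\delta,1]$, because $\delta>\lambda$. The minimum is thus at $\sigma=a=\rho$. ∎
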